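# A 10/9-Approximation for Distributionally Robust Auctions with Mean Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller auctions one good to $I\ge2$ bidders with private values in $[0,1]$. She knows only that every value has mean at least $\mu\in(0,1)$, and the values may be arbitrarily dependent. She seeks an ex-post incentive compatible and individually rational mechanism with the largest worst-case expected revenue. The optimal highest-bidder-lottery is known to secure one half of the optimum. We introduce an explicit class of mechanisms, the *buyout lotteries*, the best of which secures at least 90% of the optimum for all $I$ and $\mu$. This fraction tends to one as $I\to\infty$ or $\mu\to0$, uniformly in the other parameter. The guarantee even holds relative to the worst-case revenue of a seller who faces independent and identically distributed values, knows their distribution and may use any Bayesian mechanism. One additional bidder lets the best buyout lottery match that seller. Finally, for fixed $k$, the approximation ratio of the best mechanism that sells only to the $k$ highest bidders, in the worst case over $\mu$, tends to $k/(k+1)$ as $I\to\infty$. The known constant of one half is therefore tight for highest-bidder-lotteries.

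*Key words:* auction, mechanism design, distributionally robust optimization, approximation, correlated values

## 1. Introduction

A seller who brings an unfamiliar good to market can often estimate what an average buyer would pay for it, and what no buyer would exceed. She can rarely say how the buyers' values move together. It is then natural to judge an auction by its expected revenue under the least favorable distribution that is consistent with her estimates.

For a single buyer, this problem is solved by a random posted price (Carrasco et al. 2018). Koçyiğit et al. (2020) study several bidders under a *Markov ambiguity set*, which fixes the range of the values and a common lower bound on their means. They determine the best mechanism among those that sell only to the highest bidder, and they prove that this *highest-bidder-lottery* earns at least half of the unknown optimum. We know of no better constant in the literature.

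Related work on this ambiguity set optimizes over restricted classes of mechanisms. Che (2019) shows that a second price auction with a random reserve price is optimal among so-called competitive mechanisms, and Suzdaltsev (2020) finds the best deterministic mechanism. Both allow unequal means. Other studies change the seller's information. He and Li (2022) and Zhang (2021) assume known marginals, Bachrach and Talgam-Cohen (2022) assume independent and identically distributed (i.i.d.) values, and Bachrach et al. (2026) assume that the expected highest or second highest value is known.

This paper makes three contributions, all for Markov ambiguity sets with a common mean bound.

1. We construct a mechanism that earns at least the fraction $N/(N+1)$ of the optimal worst-case revenue, where $N=\max\{9,\,I,\,1+\log(I/\mu)\}$. The same guarantee holds against a larger Bayesian benchmark with i.i.d. values.

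2. We prove that this mechanism, run with $I+1$ arbitrarily dependent bidders, matches the Bayesian benchmark for $I$ bidders. This is an analogue of the theorem of Bulow and Klemperer (1996). Koçyiğit et al. (2020) show that second price auctions have no such property for any constant number of additional bidders.

3. We show that mechanisms confined to the $k$ highest bidders have asymptotic worst-case approximation ratio exactly $k/(k+1)$.

Several of our ingredients have precedents. Using one bid as a price for the other bidders recalls Dhangwatnotai et al. (2015). Logarithmic price lotteries appear in Carrasco et al. (2018), Che (2019) and Koçyiğit et al. (2020), and we follow the latter two in certifying revenues by an affine minorant. Letting a high bid displace a lottery among lower bidders resembles the pooling auctions of Anunrojwong et al. (2023), who study i.i.d. values with known support. Shifted equal-revenue distributions are standard sources of upper bounds, for instance in that paper. Our third result is a robust counterpart of the analysis of lookahead auctions for known correlated distributions (Ronen 2001, Dobzinski et al. 2011). There, in contrast, the ratio does not approach one as $k$ grows (Dobzinski and Uziely 2017).

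Section 2 states the problem and bounds the benchmark. Section 3 introduces the buyout lotteries, Section 4 presents their guarantees, and Section 5 concludes. The longer proofs are collected in the appendix.

**Notation.** We write $v_{(1)}\ge\dots\ge v_{(I)}$ for the ordered components of $\boldsymbol v$, and $\boldsymbol v_{-i}$ for $\boldsymbol v$ without $v_i$. Random variables carry tildes. Logarithms are natural, $s_+=\max\{s,0\}$ and $\log_+s=\log\max\{s,1\}$. The numbers $\gamma_I=\sum_{j=1}^{I-1}1/j-\log I$ increase to Euler's constant $\gamma=0.5772\ldots$

## 2. Problem Formulation and Preliminaries

Fix $I\ge2$ and $\mu\in(0,1)$. The Markov ambiguity set $\mathcal P$ consists of all distributions $\mathbb P$ on $[0,1]^I$ with $\mathbb E_{\mathbb P}[\tilde v_i]\ge\mu$ for every $i$. A mechanism $(\boldsymbol q,\boldsymbol m)$ gives the good to bidder $i$ with probability $q_i(\boldsymbol v)\ge0$ and charges him $m_i(\boldsymbol v)$. These functions are bounded and measurable, and $\sum_iq_i\le1$.

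We call a mechanism *feasible* if it is ex-post incentive compatible and ex-post individually rational. Under $\mathcal P$, these are the constraints that arise from bidders with Knightian preferences (Koçyiğit et al. 2020, Proposition 8). The seller's problem is

$$z^\star(I,\mu)=\sup_{(\boldsymbol q,\boldsymbol m)\text{ feasible}}\ \inf_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}\Big[\sum_{i}m_i(\tilde{\boldsymbol v})\Big].$$

By Myerson (1981), a mechanism is feasible whenever each $q_i$ is non-decreasing in $v_i$ and

$$m_i(\boldsymbol v)=v_iq_i(\boldsymbol v)-\int_0^{v_i}q_i(\xi,\boldsymbol v_{-i})\,\mathrm d\xi.\tag{1}$$

Theorems 9 and 10 of Koçyiğit et al. (2020) state that the optimal highest-bidder-lottery earns the root $r_0\in(0,\mu)$ of $r_0(1+\log(1/r_0)/I)=\mu$, and that $r_0\ge z^\star/2$. We compare our mechanisms with a benchmark that is at least as large as $z^\star$.

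**Definition 1 (Bayesian Benchmark).** For a distribution $\nu$ on $[0,1]$, let $\mathrm{Rev}_I(\nu)$ be the supremum of the expected revenues of all Bayesian incentive compatible and interim individually rational mechanisms when the $I$ values are i.i.d. with law $\nu$. The *Bayesian benchmark* $\bar z(I,\mu)$ is the infimum of $\mathrm{Rev}_I(\nu)$ over all $\nu$ with mean at least $\mu$.

Every feasible mechanism satisfies the Bayesian constraints, and $\nu$ may be the point mass at $\mu$. Hence $0<z^\star\le\bar z\le\mu$. To bound $\bar z$ further, we define for $p\in(0,1]$

$$\mu_p=p\big(1+\log(1/p)\big)\qquad\text{and}\qquad z_p=1-(1-p)^I.$$

**Lemma 1.** *If $z_p\le\bar z$, then $(1-\mu)(1-z_p)\le(1-\bar z)(1-\mu_p)$. In particular, $z_p=\bar z$ implies $\mu\ge\mu_p$.*

We will mostly use this bound through the quantities

$$J=I\mu/\bar z-I\ge0,\qquad t^\star=Ie^{-I}/\bar z,\qquad t=(1-\bar z)\,t^\star.$$

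**Lemma 2.** *(i) We have $J\ge1+\log t^\star$, that is, $I+J\ge1+\log(I/\bar z)$.*

*(ii) If $t^\star\le1$, then $J\ge t$. If in addition $I\in\{2,3\}$, then $J\ge1.33\,t$.*

*Proof.* For (i), choose $p$ with $z_p=\bar z$. Then $p\ge\bar z/I$. As $\mu_p$ increases with $p$, Lemma 1 gives $\mu\ge(\bar z/I)(1+\log(I/\bar z))$.

For (ii), take $p=e^{-I}$, so that $z_p\le Ip\le\bar z$. Lemma 1 gives $\mu-\bar z\ge\kappa(1-\bar z)$, and thus $J\ge(\kappa/p)\,t$, where

$$\kappa=1-\frac{1-(I+1)p}{(1-p)^I}.$$

Bernoulli's inequality yields $\kappa\ge p$. Direct evaluation gives $\kappa>1.51p$ for $I=2$ and $\kappa>1.33p$ for $I=3$. □

## 3. Buyout Lotteries

A highest-bidder-lottery collects revenue from the lower bids only by handing a large share of the good to the highest bidder at the second highest price. Little of the good is then left to sell to him at higher prices. A buyout lottery collects this revenue through several uniform price auctions instead. The highest bidder receives only a small share in these auctions, and he buys out the other winners gradually as his bid rises.

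Fix a *depth* $k\in\{1,\dots,I-1\}$. For $j=1,\dots,I-1$, set $k_j=\min\{j,k\}$ and $b_j=1-1/k_j$, and define

$$B_k=\sum_jb_j,\qquad c_k=\frac1{B_k}\sum_jb_j^2.$$

For $k=1$ all $b_j$ vanish, and we interpret the resulting quotients $0/0$ as $0$.

**Definition 2 (Admissible Pair).** A pair $(\beta,a)\in(0,1]\times[1,\infty)$ is *admissible* for depth $k$ if

$$\log(1/\beta)\le B_k+c_k(1-\beta)/a.\tag{2}$$

The choice $\beta=e^{-B_k}$ is admissible for every $a\ge1$. Given an admissible pair, we set

$$\eta=\frac{1-\beta}{a},\qquad\rho=\frac\beta a,\qquad K=I-1+\eta+\log a,\qquad n_j=1+\frac{\eta b_j}{B_k}.$$

We regard the probability of receiving the good as a divisible supply of $K$ units, and we rank the bidders by decreasing bids, breaking ties by index. Auction $j$ divides $n_j$ units equally among the first $k_j$ bidders at the unit price $\pi_j=v_{(k_j+1)}$. The bidder of rank $\ell$ thus obtains

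$$s_\ell=\sum_{j:\,k_j\ge\ell}\frac{n_j}{k_j}$$

units. The bidders of rank two or below jointly hold $D=\sum_jn_jb_j=B_k+c_k\eta$ units, and $\log a$ units remain unsold.

The terms of the buyout depend on

$$w=\frac1{B_k}\sum_jb_j\pi_j\qquad\text{and}\qquad\tau=w+\beta(1-w).$$

A highest bidder who bids $x$ additionally receives $f(x,w)$ of the unsold units and $h(x,w)$ units from the other bidders, where

$$f(x,w)=\log_+\frac{a\min\{x,\tau\}}{\tau},\qquad h(x,w)=\log_+\frac{x-w}{\beta(1-w)},$$

with the convention $h(x,1)=0$.

**Definition 3 (Buyout Lottery).** The *buyout lottery* of depth $k$ with admissible pair $(\beta,a)$ has the allocation rule

$$Kq_i(\boldsymbol v)=\begin{cases}s_1+f(v_{(1)},w)+h(v_{(1)},w)&\text{if $i$ has rank }1,\\[2pt] \big(1-h(v_{(1)},w)/D\big)\,s_\ell&\text{if $i$ has rank }\ell\ge2,\end{cases}$$

and the payment rule (1).

**Proposition 1.** *Every buyout lottery is feasible and satisfies*

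$$\sum_im_i(\boldsymbol v)\ge\frac{\sum_iv_i-\rho}{K}\qquad\forall\boldsymbol v\in[0,1]^I.$$

*Its worst-case expected revenue is therefore at least $(I\mu-\rho)/K$.*

The following test tells us when a buyout lottery meets a revenue target $y$.

**Corollary 1.** *Let $y\in(0,1]$, and let $(\beta,a)$ be admissible with $a=1-\beta+\beta/y$. If $I\mu/y\ge I+\log a$, then $(I\mu-\rho)/K\ge y$.*

*Proof.* Since $\eta+\rho/y=1$, we have $Ky+\rho=y(I+\log a)\le I\mu$. □

Depth one forces $\beta=1$ and yields a second price auction with a random reserve price. For $a=1/r_0$ it earns $r_0$, which recovers the guarantee of Che (2019) and Koçyiğit et al. (2020).

We are mainly interested in the full depth $k=I-1$, for which we write $B$ and $c$ instead of $B_k$ and $c_k$. Note that

$$e^{-B}=e^{1+\gamma_I}\,Ie^{-I}.\tag{3}$$

We denote by $r(I,\mu)$ the maximum of $(I\mu-\rho)/K$ over all admissible pairs of full depth, and we call a corresponding mechanism the *best buyout lottery*. The maximum is attained because the admissible set is closed, $\beta\ge e^{-B-1}$ on it, and the objective is positive for large $a$ and vanishes as $a\to\infty$. Computing it is a problem in two scalar variables.

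## 4. Performance Guarantees

### 4.1. The Approximation Ratio

Our main result replaces the constant $1/2$ by $9/10$ and strengthens the benchmark at the same time.

**Theorem 1.** *Let $I\ge2$, $\mu\in(0,1)$ and $N=\max\{9,\,I,\,1+\log(I/\mu)\}$. Then*

$$r(I,\mu)\ \ge\ \frac N{N+1}\,\bar z(I,\mu)\ \ge\ \frac N{N+1}\,z^\star(I,\mu).$$

*In particular, the best buyout lottery earns at least 90% of the optimal worst-case expected revenue.*

Unknown dependence, an unknown marginal and the insistence on dominant strategies thus jointly reduce the seller's worst-case revenue by at most 10%. The proof is analytical when $I\mu/\bar z\ge9$. The remaining cases have $I\le8$, and they reduce to the explicit inequalities in Table 1 of the appendix.

**Example 1.** Let $I=10$ and $\mu=0.01$, so that no feasible mechanism can guarantee more than $0.01$. The optimal highest-bidder-lottery earns about $0.00666$. The buyout lottery with $\beta=e^{-B}$ and $a=1.21$ earns more than $0.0098$.

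### 4.2. The Value of One Additional Bidder

The remaining gap is worth at most one bidder.

**Theorem 2.** *For all $I\ge2$ and $\mu\in(0,1)$, we have $r(I+1,\mu)\ge\bar z(I,\mu)\ge z^\star(I,\mu)$.*

The $I+1$ values on the left may be arbitrarily dependent, whereas the benchmark enjoys independent values with a known distribution. In contrast to Bulow and Klemperer (1996), the comparison is between worst-case revenues and does not hold for each distribution separately.

### 4.3. Selling to the Highest Bidders Only

Let $z^{(k)}(I,\mu)$ be the optimal worst-case expected revenue over the feasible mechanisms in which $q_i(\boldsymbol v)=0$ whenever at least $k$ bids strictly exceed $v_i$. This class contains the buyout lotteries of depth $k$. For $k=1$ it contains all highest-bidder-lotteries.

**Theorem 3.** *For every fixed $k\ge1$,*

$$\lim_{I\to\infty}\ \inf_{\mu\in(0,1)}\ \frac{z^{(k)}(I,\mu)}{z^\star(I,\mu)}=\frac k{k+1}.$$

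*Buyout lotteries of depth $k$ attain this limit.*

Hence the constant in Theorem 10 of Koçyiğit et al. (2020) cannot be improved for highest-bidder-lotteries. Moreover, any family of mechanisms that guarantees 90% for all $I$ and $\mu$ must sometimes sell to a bidder who is outbid by at least eight others.

## 5. Conclusion

Under a Markov ambiguity set, selling only to the highest bidder can forfeit half of the attainable worst-case revenue. Buyout lotteries reduce this loss to at most one tenth, and one additional bidder removes it. We do not determine the exactly optimal mechanism, and we do not claim that $9/10$ is the exact ratio of the best buyout lottery. Whether comparable guarantees hold for unequal means or for higher moments also remains open.

## Appendix. Proofs

**Proof of Lemma 1.** Let $\tilde x$ follow the equal-revenue distribution on $[p,1]$, which has density $p/x^2$ on $[p,1)$ and an atom of mass $p$ at $1$. Its mean is $\mu_p$, and $\mathbb P(\tilde x\ge\xi)=p/\xi$ for $\xi\in[p,1]$. By Fubini's theorem, every bounded measurable function $Q$ satisfies

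$$\mathbb E\Big[\tilde xQ(\tilde x)-\int_p^{\tilde x}Q(\xi)\,\mathrm d\xi\Big]=\int_p^1\frac p\xi Q(\xi)\,\mathrm d\xi+pQ(1)-\int_p^1\frac p\xi Q(\xi)\,\mathrm d\xi=pQ(1).\tag{4}$$

Set $\lambda=(1-\bar z)/(1-z_p)\in(0,1]$. Let the values be $1-\lambda+\lambda\tilde x_i$, where the $\tilde x_i$ are independent copies of $\tilde x$. Consider any Bayesian incentive compatible and interim individually rational mechanism, and let $Q_i(x)$ be the probability that bidder $i$ wins given $\tilde x_i=x$.

By the envelope formula, his interim utility is at least $\lambda\int_p^xQ_i$. By (4), his expected payment is therefore at most $(1-\lambda)\mathbb E[Q_i(\tilde x_i)]+\lambda pQ_i(1)$. The sum $\sum_ipQ_i(1)$ is the probability that the good goes to a bidder with $\tilde x_i=1$, which is at most $z_p$. The expected revenue is thus at most $1-\lambda+\lambda z_p=\bar z$.

Each value has mean $\mu'=1-\lambda(1-\mu_p)$. If $\mu<\mu'$, then multiplying all values by $\mu/\mu'$ would produce an i.i.d. distribution with mean $\mu$ and optimal revenue at most $\bar z\mu/\mu'<\bar z$. This contradicts Definition 1. Hence $\mu\ge\mu'$, which is the claim. □

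**Proof of Proposition 1.** Write $x=v_{(1)}$. Note that $w$ is non-decreasing in every bid and depends only on $v_{(2)},\dots,v_{(I)}$.

*Step 1 (feasibility).* We have $0\le f\le\log a$, and (2) gives $0\le h\le\log(1/\beta)\le D$. The allocations are thus non-negative, and

$$K\sum_iq_i=\sum_jn_j+f=I-1+\eta+f\le K.$$

Fix $\boldsymbol v_{-i}$ and raise $v_i$. As long as $i$ has rank two or below, $x$ is constant, $w$ does not decrease and the rank of $i$ does not worsen. Since $h$ is non-increasing in $w$ and $s_\ell$ is non-increasing in $\ell$, the allocation $q_i$ does not decrease. It does not decrease when $i$ moves to rank one either, because $s_1\ge s_\ell$. From then on $w$ is constant, and $f+h$ is non-decreasing in $x$. The mechanism is therefore feasible.

*Step 2 (the uniform price auctions).* Let $q_i^0=s_\ell$, where $\ell$ is the rank of $i$, and let $m_i^0$ be the payments that (1) associates with $q_i^0$. The critical bid of a winner in auction $j$ is $\pi_j$. Since $\pi_j\ge v_{(j+1)}$, we have

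$$\sum_im_i^0=\sum_jn_j\pi_j=\sum_j\pi_j+\eta w\ge\sum_{\ell\ge2}v_{(\ell)}+\eta w.\tag{5}$$

The bidders of rank two or below contribute $\sum_jb_jn_j\pi_j$ to this sum. The $n_j$ are non-decreasing in $j$, and the $\pi_j$ are non-increasing. Chebyshev's sum inequality with weights $b_j$ therefore yields

$$\sum_jb_jn_j\pi_j\le Dw.\tag{6}$$

*Step 3 (the lower bidders).* Let $i$ have rank two or below, and set $\psi=1-h(x,w)/D$. Lowering $v_i$ leaves $x$ unchanged and does not increase $w$. Hence $Kq_i(\xi,\boldsymbol v_{-i})\le\psi q_i^0(\xi,\boldsymbol v_{-i})$ for $\xi\le v_i$, with equality at $\xi=v_i$. By (1), it follows that $Km_i\ge\psi m_i^0$. By (6), the sum of $Km_i$ over these bidders falls short of the sum of their $m_i^0$ by at most $w\,h(x,w)$.

*Step 4 (the highest bidder).* Let $i$ have rank one. For $\xi\le x$ we have

$$Kq_i(\xi,\boldsymbol v_{-i})\le q_i^0(\xi,\boldsymbol v_{-i})+f(\xi,w)+h(\xi,w),$$

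where $w$ is evaluated at $\boldsymbol v$. Indeed, equality holds if the bid $\xi$ has rank one, and $Kq_i\le q_i^0$ otherwise. Using (1) and integrating by parts, we obtain

$$Km_i\ge m_i^0+\int_0^x\xi\,\mathrm df(\xi,w)+\int_0^x\xi\,\mathrm dh(\xi,w).$$

The function $f(\cdot,w)$ grows at rate $1/\xi$ on $(\tau/a,\tau)$, and $h(\cdot,w)$ grows at rate $1/(\xi-w)$ on $(\tau,1)$. Both are continuous, and they are constant elsewhere. The two integrals thus equal $(\min\{x,\tau\}-\tau/a)_+$ and $w\,h(x,w)+(x-\tau)_+$, respectively. Since $\tau/a=\rho+\eta w$, we conclude that

$$Km_i\ge m_i^0+w\,h(x,w)+x-\rho-\eta w.$$

Combining this with Step 3 and (5) gives $K\sum_im_i\ge\sum_iv_i-\rho$. □

**Proof of Theorem 1.** Write $\beta_0=e^{-B}$. Lemma 2(i) and $\bar z\le\mu$ imply $I+J\ge\max\{I,\,1+\log(I/\mu)\}$.

*Case 1 ($I+J\ge9$).* In this case $I+J\ge N$. Set $y=\bar zN/(N+1)$ and $a_0=1-\beta_0+\beta_0/y$. By Corollary 1, it suffices to prove

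$$I\mu/y\ge I+\log a_0.\tag{7}$$

As $I\mu/y=(1+1/N)(I+J)\ge I+J+1$, we only need to show that $a_0/e\le e^J$. From (3) and $N\ge9$ we obtain

$$a_0=1+\frac{\beta_0}N+\Big(1+\frac1N\Big)\beta_0\frac{1-\bar z}{\bar z}\le\frac{10}9\big(1+e^{1+\gamma}t\big)\le e\,(0.41+2t).$$

If $t^\star\le1$, then Lemma 2(ii) gives $e^J\ge e^t\ge2t+2(1-\log2)>2t+0.41$. If $t^\star>1$, then Lemma 2(i) gives $e^J\ge et^\star>2t^\star+0.41\ge2t+0.41$. This proves (7).

*Case 2 ($I+J<9$).* Now $N=9$ and $I\le8$, and we must show that $r\ge0.9\bar z$. Define

$$\Gamma(z)=1+\log\frac Iz-0.9\Big[I+\log\Big(1-\beta_0+\frac{\beta_0}{0.9z}\Big)\Big].$$

If $\Gamma(\bar z)\ge0$, then the claim follows from Lemma 2(i) and Corollary 1 with $y=0.9\bar z$ and $\beta=\beta_0$. Moreover, $\Gamma$ is decreasing because $z\Gamma'(z)\le-0.1$. For each $I$, the last column of Table 1 shows that $\Gamma(z_{p'})>0$ at the smallest listed $p'$. This settles all $\bar z\le z_{p'}$ for that $p'$.

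Every larger $\bar z$ lies in the interval $[z_{p'},z_{p''}]$ of some row of Table 1. For the pair $(\beta,a)$ of that row, set

$$\Delta(p)=I\mu_p-\rho-0.9Kz_p.$$

**Table 1.** Certificates for Case 2. The last three columns are lower bounds in units of $10^{-4}$.

| $I$ | $\beta$ | $a$ | $p'$ | $p''$ | $\Delta(p')$ | $\Delta(p'')$ | $\Gamma(z_{p'})$ |
|---|---|---|---|---|---|---|---|
| 2 | 1 | 1.8 | 0.25 | 1 | 123 | 154 | |
| 2 | 1 | 3.5 | 0.12 | 0.25 | 57 | 203 | |
| 2 | 1 | 6.5 | 0.06 | 0.12 | 29 | 119 | 130 |
| 3 | 0.555 | 2.4 | 0.08 | 1 | 52 | 139 | |
| 3 | 0.58 | 4.2 | 0.04 | 0.08 | 14 | 39 | |
| 3 | 0.6 | 8 | 0.02 | 0.04 | 11 | 28 | 65 |
| 4 | 0.27 | 3 | 0.022 | 1 | 11 | 22 | |
| 4 | 0.287 | 5 | 0.012 | 0.022 | 12 | 23 | |
| 4 | 0.3 | 8 | 0.009 | 0.012 | 28 | 35 | 135 |
| 5 | 0.125 | 3.5 | 0.006 | 1 | 9 | 117 | |
| 5 | 0.135 | 6 | 0.004 | 0.006 | 19 | 26 | 425 |
| 6 | 0.057 | 4 | 0.002 | 1 | 11 | 258 | 570 |
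| 7 | 0.025 | 4 | 0.001 | 1 | 11 | 1266 | 690 |
| 8 | 0.011 | 4 | 0.0004 | 1 | 6 | 2270 | 1360 |

For $I=2$, the choice $\beta=1$ is admissible. For $I=3,\dots,8$, condition (2) is verified in each row from

$$B=\tfrac12,\ \tfrac76,\ \tfrac{23}{12},\ \tfrac{163}{60},\ \tfrac{71}{20},\ \tfrac{617}{140}\qquad\text{and}\qquad c\ge0.5,\ 0.595,\ 0.655,\ 0.698,\ 0.729,\ 0.754.\tag{8}$$

We claim that the point $(\bar z,\mu)$ lies on or above the chord joining $(z_{p'},\mu_{p'})$ and $(z_{p''},\mu_{p''})$. If $p''=1$, this is Lemma 1 with $p=p'$.

If $p''<1$, then $\bar z=z_p$ for some $p\in[p',p'']$, and $\mu\ge\mu_p$ by Lemma 1. The curve $p\mapsto(z_p,\mu_p)$ has slope $\log(1/p)/(I(1-p)^{I-1})$. This slope decreases wherever $(I-1)p\log(1/p)<1-p$. In every row with $p''<1$, this condition holds at $p''$, and hence on $(0,p'']$ because $p''<1/e$. The curve is therefore concave on that range and lies above its chord, which proves the claim.

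The affine function $(z,\mu)\mapsto I\mu-\rho-0.9Kz$ increases with $\mu$. By Table 1, it is positive at both ends of the chord. It is thus positive at $(\bar z,\mu)$, and so $(I\mu-\rho)/K\ge0.9\bar z$. □

**Proof of Theorem 2.** The quantities $\bar z,J,t,t^\star$ refer to $I$ bidders, whereas $B$ and $c$ now refer to $n=I+1$ bidders at full depth. Set $a=1+\beta(1-\bar z)/\bar z$, and choose $\beta\in(0,1)$ so that (2) holds with equality. Such a $\beta$ exists by the intermediate value theorem, since $B>0$. Corollary 1 with $y=\bar z$ reduces the claim to

$$\log a\le(n/I)\,J.\tag{9}$$

Let $c'=c(1-\beta)\le1$. As $\beta\le e^{-B}$, we have $c'\ge c(1-e^{-B})$. Both $B$ and $c$ increase with $n$, so (8) yields $c'\ge0.19$ for $n\ge3$, $c'\ge0.55$ for $n\ge5$, and $c'\ge0.65$ for $n\ge6$. From $\beta=e^{-B-c'/a}$ and (3) we obtain

$$a-1=(n/I)\,t\,e^{\gamma_n-c'/a}.\tag{10}$$

*Case 1 ($t^\star\le1$).* The inequality $\log a\le(a-1)/\sqrt a$ and (10) give

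$$\log a\le(n/I)\,t\,e^{\gamma_n-\omega},\qquad\text{where}\quad\omega=\min_{\xi\ge1}\Big\{\frac{c'}\xi+\frac12\log\xi\Big\}.$$

The minimum equals $c'$ if $c'\le1/2$, and it equals $(1+\log2c')/2$ otherwise. Hence $\omega>0.54>\gamma_5$ for $n=5$, and $\omega>0.63>\gamma$ for $n\ge6$. For $n\in\{3,4\}$ we have $e^{\gamma_n-\omega}\le e^{0.45-0.19}<1.33$. In all cases, (9) follows from Lemma 2(ii).

*Case 2 ($t^\star>1$).* We first show that $a\le e(n/I)t^\star$. Otherwise $a>e$, and (10) implies

$$(1-1/a)\,e^{c'/a}<e^{\gamma-1}<0.66.$$

However, $(1-\xi)e^{c'\xi}$ decreases on $[0,1]$ because $c'\le1$. The left-hand side is thus at least $(1-1/e)e^{0.19/e}>0.67$, a contradiction.

By Lemma 2(i), we have $J\ge1+\log t^\star>1$. Therefore $\log a\le1+\log t^\star+1/I\le(1+1/I)J$, which is (9). □

**Proof of Theorem 3.** *Lower bound.* Let $I\ge\max\{9,k+1\}$. Case 1 of the proof of Theorem 1 then applies, and we use its quantities $y$, $\beta_0$ and $a_0$. Set $\theta=k/(k+1)$, $\beta=e^{-B_k}$ and $a=1-\beta+\beta/(\theta y)$. We have

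$$0\le\log(\beta/\beta_0)=\sum_{j=k+1}^{I-1}\Big(\frac1k-\frac1j\Big)\le\frac{I-1}k\qquad\text{and}\qquad a\le\frac{\beta}{\beta_0\theta}\,a_0.$$

As $\log(1/\theta)\le1/k$, it follows that $\log a\le\log a_0+I/k$. Together with (7), this gives

$$I+\log a\le\frac{I+\log a_0}{\theta}\le\frac{I\mu}{\theta y}.$$

By Corollary 1, the buyout lottery of depth $k$ with the pair $(\beta,a)$ earns at least

$$\theta y\ge\frac k{k+1}\cdot\frac I{I+1}\,z^\star.$$

This holds for every $\mu\in(0,1)$.

*Upper bound.* Let $I>k$ and $p=e^{-I}$. Select $k$ bidders uniformly at random, and give them independent equal-revenue values on $[p,1]$. Give every other bidder the value $(1-1/I)p$. Each value then has mean

$$\hat\mu=\frac kI(I+1)p+\Big(1-\frac kI\Big)\Big(1-\frac1I\Big)p=\big(k+1+O(1/I)\big)p.$$

In any mechanism of the class defining $z^{(k)}$, the unselected bidders receive nothing and hence pay at most zero. Conditional on the selection, the envelope formula and (4) show that each selected bidder pays at most $p$ in expectation. Thus $z^{(k)}(I,\hat\mu)\le kp$.

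Now consider the buyout lottery of full depth with $\beta=e^{-B}$ and $a=I$. It has $K\le I+\log I$, and (3) gives $\rho\le e^2p$. By Proposition 1,

$$z^\star(I,\hat\mu)\ge\frac{I\hat\mu-e^2p}{I+\log I}=\big(k+1-o(1)\big)p.$$

Hence $z^{(k)}(I,\hat\mu)/z^\star(I,\hat\mu)\le k/(k+1)+o(1)$, which matches the lower bound. □
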